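# Bayes Factor Asymptotics for Gaussian Process Variable Selection with Random Walk Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Mukhopadhyay and Bhattacharya showed that Bayes factors between Gaussian process regression models converge exponentially fast when the prior mean functions are well separated. In applications the prior means are usually zero, and the covariates enter only through the kernel. We ask when the kernel alone yields exponential convergence if the time-varying covariates form a random walk.

We answer this for every random walk and every pair of continuous stationary kernels. The spectral measure of a kernel splits uniquely into a *transient* part and a *polar* part. The error probability of the Bayes factor decays exponentially if and only if the two transient parts differ along the walk. For centred steps with finite variance and bounded densities, the polar part is the part with no component of finite Riesz 2-energy.

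For the squared exponential kernel, an overfitted model is therefore rejected exponentially fast exactly when it has at least three covariates. With one or two covariates the log-Bayes factor has order $\sqrt n(\log n)^{3/2}$ or $n(\log\log n)^2/\log n$, and we find the constants. These two slower cases are unaffected by neglected stationary AR(1) errors, whereas three irrelevant walks can attract exponentially strong spurious evidence. If the response is itself an independent random walk, two irrelevant walks attract superexponential evidence.

## 1. Introduction

Gaussian process priors are convenient for nonparametric variable selection because every subset of covariates has an explicit marginal likelihood. Selection consistency has been studied by Yang and Pati (2017) and Jiang and Tokdar (2021), and Bayes factor tests for additive Gaussian processes by Wu, Jongerling and Mulder (2026). The determinant in the marginal likelihood is studied under the name of information gain; see Seeger, Kakade and Foster (2008), and Janz, Akhavan and Tsybakov (2026) for sharp orders. The asymptotic theory in this literature concerns covariates that remain bounded or are sampled from a fixed distribution. For general dependent data, Chatterjee, Maitra and Bhattacharya (2020) express the exponential rate of a Bayes factor through Kullback–Leibler rates. This leaves open whether the rate is positive in a given problem.

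Our starting point is Mukhopadhyay and Bhattacharya (2018), hereafter MB. They obtain almost sure exponential convergence in a framework that includes the squared exponential kernel, time-varying covariates and autoregressive errors. Their rate comes from assumption (A1), which separates the prior means and fails when these are zero. For the squared exponential kernel they also impose (A4), which bounds the row sums of the kernel matrix. With a fixed kernel and a fixed number of covariates, (A4) forces the covariates to wander off to infinity.

The basic model of a wandering covariate is a random walk. This suggests our question. *When the covariates form a random walk, which kernels give exponential convergence with no help from the prior means?*

Two other lines of work are relevant. Nonparametric regression on integrated covariates rests on recurrence (Karlsen, Myklebust and Tjøstheim, 2007; Wang and Phillips, 2009). Recurrence fails for three or more walks, and Schienle (2008) circumvents this by additivity. In probability, the model is a noisy random walk in random scenery. For sceneries of positive finite entropy and recurrent lattice walks, Aaronson (2012) and Deligiannidis and Kosloff (2017) show that the complexity of the observations is governed by the range of the walk. As far as we know, neither line provides a criterion for general kernels or treats Bayes factors.

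Our main tool, Result 2, characterizes the kernels and walks for which the information gain grows linearly. For a deterministic walk it reduces to the fact, due to Szegő and Kolmogorov, that only absolutely continuous spectrum contributes to the entropy rate. For a white field on a lattice it reduces to the Kesten–Spitzer–Whitman dichotomy that the range grows linearly exactly for transient walks. The closest statement we know is in Grünbaum, Velázquez, Werner and Werner (2013, Section 3.5), where recurrence under a single deterministic unitary operator is equated with a hereditary form of Pólya's criterion. Our criterion has the same hereditary form. The Schur function used in their proof is not available for random translations, and we work with the posterior covariance operator instead.

Section 2 describes the setup, and Section 3 proves the general criterion. Section 4 applies it to particular kernels and derives the exact rates for the squared exponential kernel. Section 5 treats unknown error variance together with neglected serial correlation. Section 6 concludes, and the Appendix contains two lemmas.

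## 2. Setup for variable selection with integrated covariates

Fix $p$. Let $X_1,X_2,\dots$ be i.i.d. vectors in $\mathbb R^p$ with characteristic function $\varphi$, and put $x_0=0$ and $x_t=X_1+\dots+X_t$. Nothing is assumed about the law of the steps until Section 4. For $s\subseteq\{1,\dots,p\}$, the model $\mathcal M_s$ is
$$y_t=f(x_{t,s})+\epsilon_t,\qquad t=1,\dots,n,$$
where $x_{t,s}$ consists of the coordinates of $x_t$ in $s$. The function $f$, the steps and the errors are independent. Until Section 5 the errors are i.i.d. $N(0,1)$.

The symbol $|\cdot|$ denotes Euclidean norm, cardinality, volume or total mass, according to its argument. Constants $c,C$ do not depend on $n$.

### 2.1 The prior and its spectral measure

Under $\mathcal M_s$, $f$ is a centred stationary Gaussian process with continuous kernel $k_s$, and $k_\emptyset=0$. Regard $k_s$ as a function on $\mathbb R^p$. By Bochner's theorem $k_s=\hat\mu_s$ for a finite symmetric measure $\mu_s$, where $\hat\nu(x)=\int e^{i\xi^Tx}\nu(d\xi)$.

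For any finite positive measure $\nu$, define
$$K(\nu)=\big(\hat\nu(x_t-x_u)\big)_{t,u=1}^n,\qquad L_n(\nu)=\log\det\{I+K(\nu)\}.$$
The matrix $K(\nu)$ is positive semidefinite and additive in $\nu$. Standard determinant inequalities give
$$L_n(\nu)\le L_n(\nu+\nu')\le L_n(\nu)+L_n(\nu'),\qquad \operatorname{tr}[K(\nu)\{I+K(\nu)\}^{-1}]\le L_n(\nu)\le n\log(1+|\nu|).\tag{2.1}$$
By Fischer's inequality $L_n(\nu)$ is subadditive over blocks of time. Kingman's theorem therefore yields a constant
$$h(\nu)=\lim_n L_n(\nu)/n\qquad\text{almost surely and in mean.}$$

### 2.2 The true model and the Bayes factor

As in MB, the data follow the marginal law of one model $\mathcal M_{s_0}$. Write $K_s=K(\mu_s)$ and $Q_s=y^T(I+K_s)^{-1}y$, and let $m_s$ be the $N(0,I+K_s)$ density. The Bayes factor $BF^n_{s,s_0}=m_s(y)/m_{s_0}(y)$ satisfies
$$2\log BF^n_{s,s_0}=L_n(\mu_{s_0})-L_n(\mu_s)+Q_{s_0}-Q_s.\tag{2.2}$$
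Consider the rule that selects $s$ when $BF^n_{s,s_0}>1$. Given the covariates, the sum of its error probabilities under the two models is
$$\mathrm{err}_n=\int\min(m_s,m_{s_0})\,dy,$$
and no other rule has a smaller sum.

## 3. A criterion for exponential convergence

Define the *energy* of a finite positive measure by
$$\mathcal E(\nu)=\sum_{t\ge0}E|\hat\nu(x_t)|^2=\lim_{r\uparrow1}\iint\operatorname{Re}\frac1{1-r\varphi(\xi-\zeta)}\,\nu(d\xi)\nu(d\zeta).\tag{3.1}$$
The second expression follows by Abel summation. Its integrand is positive, so $\mathcal E$ is increasing in $\nu$. By Minkowski's inequality $\sqrt{\mathcal E}$ is subadditive. Also
$$E\operatorname{tr}K(\nu)^2\le2n\,\mathcal E(\nu),\tag{3.2}$$
so finite energy is a mean square analogue of (A4).

Call a finite measure *transient* if it is a countable sum of measures of finite energy. Call it *polar* if it dominates no nonzero measure of finite energy.

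**Result 1.** *Transient and polar measures are mutually singular. Every finite measure has a unique decomposition $\mu=\mu^{\rm tr}+\mu^{\rm pol}$ into a transient and a polar measure.*

*Proof.* Suppose that $\nu$ has finite energy and is not singular with respect to $\mu$. Then $\nu\ge c\mu|_A$ for some $c>0$ and some $A$ with $\mu(A)>0$. Hence $\mathcal E(\mu|_A)<\infty$, and $\mu$ is not polar. This proves the first claim, which implies uniqueness.

For existence, choose countably many disjoint sets $A_j$ with $\mathcal E(\mu|_{A_j})<\infty$ whose union has the largest possible measure. The restriction of $\mu$ to the union is transient. By the preceding argument and maximality, the remainder is polar. ∎

By uniqueness, both parts of a symmetric measure are symmetric. We write $k_s^{\rm tr}$ for the kernel with spectral measure $\mu_s^{\rm tr}$.

**Result 2.** *For every random walk and every finite measure $\mu$, $h(\mu)=0$ if and only if $\mu$ is polar.*

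*Proof.* Let $0\ne\nu\le\mu$ have finite energy. From $\log(1+a)\ge a-a^2/2$ and (3.2),
$$h(\mu)\ge h(\theta\nu)\ge\theta|\nu|-\theta^2\mathcal E(\nu),\qquad0<\theta\le1.$$
The right side is positive for small $\theta$.

Conversely, suppose that $h(\mu)>0$. We work in the complex Hilbert space $L^2(\mu)$, writing $a^*b$ for the inner product and $aa^*$ for the rank one operator. Let $e_x(\xi)=e^{i\xi^Tx}$, and let $U_x$ be multiplication by $e_x$, which is unitary. The operators
$$R_t=\Big(I+\sum_{u=1}^te_{x_u}e_{x_u}^*\Big)^{-1}$$
decrease to a strong limit $R$ with $0\preceq R\preceq I$. Put $v_t=e_0^*R_te_0$ and $v=e_0^*Re_0$.

Adding the point $x_0=0$ to $x_1,\dots,x_t$ increases the log-determinant by $\log(1+v_t)$. The kernel matrix of $x_0,\dots,x_t$ has the same law as that of $x_1,\dots,x_{t+1}$. Hence $EL_{t+1}(\mu)-EL_t(\mu)=E\log(1+v_t)$, and
$$h(\mu)=E\log(1+v).\tag{3.3}$$
In particular $P(v>0)>0$.

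Set $g=Re_0/\sqrt{1+v}$. By the Sherman–Morrison formula, the operators $(I+\sum_{u=0}^te_{x_u}e_{x_u}^*)^{-1}$ converge strongly to $R-gg^*$. The sequence $(x_u)_{u\ge1}$ is the translate by $X_1$ of a copy of $(x_u)_{u\ge0}$ that is independent of $X_1$. Consequently
$$ER=\Psi\big(ER-E[gg^*]\big),\qquad\text{where }\Psi(A)=E[U_{X_1}AU_{X_1}^*].$$
The map $\Psi$ preserves order and fixes $I$. Applying $\Psi^{m-1}$ and summing over $m$ gives
$$\sum_{m=1}^M\Psi^m\big(E[gg^*]\big)=\Psi^M(ER)-ER\preceq I.\tag{3.4}$$

Let $\bar g=Eg$. It is nonzero, because $e_0^*\bar g=E[v/\sqrt{1+v}]>0$. By Jensen's inequality $\bar g\bar g^*\preceq E[gg^*]$. Evaluating the quadratic form in (3.4) at $\bar g$ therefore gives
$$\sum_{m\ge1}E\,|\bar g^*U_{x_m}\bar g|^2\le\|\bar g\|^2.$$
Now $\bar g^*U_x\bar g=\hat\nu(x)$ for the measure $\nu=|\bar g|^2\mu$. Thus $\nu$ is nonzero, has finite energy, and is absolutely continuous with respect to $\mu$. By Result 1, $\mu$ is not polar. ∎

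Identity (3.4) is an operator form of the last exit decomposition. Potentials of this kind appear in the theory of quantum Markov semigroups (Fagnola and Rebolledo, 2003).

We next show that $h$ is strictly concave on transient measures that the walk can tell apart. For two measures with average $\bar\nu=(\nu_0+\nu_1)/2$, put
$$B_n(\nu_0,\nu_1)=L_n(\bar\nu)-\tfrac12L_n(\nu_0)-\tfrac12L_n(\nu_1).$$

**Result 3.** *Let $\nu_0,\nu_1$ be symmetric and transient, with $P\{\hat\nu_0(x_m)\ne\hat\nu_1(x_m)\}>0$ for some $m\ge0$. Then $\lim_nB_n(\nu_0,\nu_1)/n>0$.*

*Proof.* Let $\|\cdot\|_1$ and $\|\cdot\|_2$ be the trace and Frobenius norms. Put $\bar K=K(\bar\nu)$, $\Delta=\{K(\nu_1)-K(\nu_0)\}/2$ and $M=(I+\bar K)^{-1/2}\Delta(I+\bar K)^{-1/2}$. Then
$$B_n=-\tfrac12\log\det(I-M^2)\ge\tfrac12\|M\|_2^2.$$
Testing $\Delta$ against a shift matrix with entries $\pm1$ gives $\|\Delta\|_1\ge\sum_{t\le n-m}|\Delta_{t,t+m}|$. Hence $E\|\Delta\|_1\ge an$ for some $a>0$ and all large $n$.

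Given $\varepsilon>0$, write $\bar\nu=\nu'+\nu''$ with $\mathcal E(\nu')<\infty$ and $|\nu''|\le\varepsilon$. Let $\Pi$ be the spectral projection of $\bar K$ for the interval $[0,r]$. The rank of $I-\Pi$ is at most $n|\bar\nu|/r$. By Cauchy–Schwarz and (3.2), for $r$ large enough,
$$E\operatorname{tr}\{(I-\Pi)\bar K\}\le\varepsilon n+n\{2|\bar\nu|\mathcal E(\nu')/r\}^{1/2}\le2\varepsilon n.$$

For $A\succeq0$ we have $A-\Pi A\Pi=(I-\Pi)A+\Pi A(I-\Pi)$, and so
$$\|A-\Pi A\Pi\|_1\le2\big[\operatorname{tr}A\cdot\operatorname{tr}\{(I-\Pi)A\}\big]^{1/2}.$$
Applying this to $K(\nu_i)\preceq2\bar K$ gives $E\|\Delta-\Pi\Delta\Pi\|_1\le4n(2\varepsilon|\bar\nu|)^{1/2}$. Choose $\varepsilon$ so that this is at most $an/2$. Since $\Pi$ commutes with $\bar K$,
$$\|M\|_2\ge\frac{\|\Pi\Delta\Pi\|_2}{1+r}\ge\frac{\|\Pi\Delta\Pi\|_1}{(1+r)\sqrt n}.$$
It follows that $EB_n\ge a^2n/\{8(1+r)^2\}$ for large $n$. ∎

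These results combine to give the criterion.

**Theorem 1 (Main theorem).** *Consider any random walk and any continuous stationary kernels $k_s,k_{s_0}$. Put*
$$\delta_s=h\Big(\frac{\mu_s+\mu_{s_0}}2\Big)-\frac{h(\mu_s)+h(\mu_{s_0})}2.$$

*(a) We have $\delta_s>0$ if*
$$P\{k_s^{\rm tr}(x_m)\ne k_{s_0}^{\rm tr}(x_m)\}>0\quad\text{for some }m\ge0,\tag{3.5}$$
*and $\delta_s=0$ otherwise.*

*(b) Almost surely,*
$$\limsup_n\frac1n\log BF^n_{s,s_0}\le-\delta_s\qquad\text{and}\qquad e^{-n\delta_s+o(n)}\le\mathrm{err}_n\le e^{-n\delta_s/2+o(n)}.$$
*In particular, $\mathrm{err}_n$ decays exponentially if and only if (3.5) holds.*

*(c) If (3.5) fails and $\mu_{s_0}\le C\mu_s$ for some $C\ge1$, then $n^{-1}\log BF^n_{s,s_0}\to0$ almost surely.*

*Proof.* (a) By (2.1) and Result 2, removing a polar summand does not change $h$. We may therefore replace both measures in $\delta_s$ by their transient parts. If (3.5) holds, Result 3 applies. If it fails, then $K(\mu_s^{\rm tr})=K(\mu_{s_0}^{\rm tr})$ almost surely, and $\delta_s=0$.

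(b) Let $B_n=B_n(\mu_{s_0},\mu_s)$, so that $B_n/n\to\delta_s$. A Gaussian integral gives
$$E\big[(BF^n_{s,s_0})^{1/2}\,\big|\,x\big]=\int\sqrt{m_sm_{s_0}}\,dy=e^{-B_n/2}.$$
By Markov's inequality and Borel–Cantelli, $\log BF^n_{s,s_0}\le-B_n+4\log n$ eventually. Le Cam's inequalities give $\frac12e^{-B_n}\le\mathrm{err}_n\le e^{-B_n/2}$.

(c) Here $h(\mu_s)=h(\mu_{s_0})$, so by (2.2) it suffices to show that $Q_{s_0}-Q_s=o(n)$. Given $x$, this difference is a quadratic form in a standard normal vector, with a matrix $A$ of norm at most $C$. Its fourth central moment is $12(\operatorname{tr}A^2)^2+48\operatorname{tr}A^4=O(n^2)$. As in MB's Result 2, Borel–Cantelli shows that it differs from its conditional mean by $o(n)$. That mean equals
$$\operatorname{tr}\{(I+K_s)^{-1}K(\mu_s^{\rm pol})\}-\operatorname{tr}\{(I+K_s)^{-1}K(\mu_{s_0}^{\rm pol})\}.$$
For either polar part $\nu$ we have $I+K(\nu)\preceq C(I+K_s)$. By (2.1), the corresponding trace lies between $0$ and $CL_n(\nu)=o(n)$. ∎

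**Remark 1.** By time reversal, $v_t$ has the law of the posterior variance of $f(x_{t+1})$ given the covariates and $y_1,\dots,y_t$. Thus (3.3) and Result 2 show that the Bayes predictor of the signal is consistent in mean square exactly when the spectral measure is polar. A model is therefore distinguished from pure noise exponentially fast precisely when its signal cannot be predicted consistently.

**Remark 2.** For a recurrent walk every measure is polar, since $|\hat\nu|\ge|\nu|/2$ near the origin. For $p=1$ and $X_t\equiv1$, Parseval's identity shows that $\mu$ is polar exactly when its image modulo $2\pi$ is singular.

**Remark 3.** The proofs never use that $k_s$ depends only on the coordinates in $s$. Theorem 1 therefore also covers selection between different forms of stationary covariance, a problem raised at the end of MB.

## 4. Illustrations

From now on we make the following assumption.

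**(W)** The steps have mean zero and finite second moments, and every subvector of $X_1$ has a bounded density.

Let $\Gamma_s$ be the covariance matrix of $X_{1,s}$, let $d=|s|$, and let $p_t$ be the density of $x_{t,s}$. The local limit theorem for bounded densities (Bhattacharya and Ranga Rao, 1976, Section 19) states that
$$\sup_z\Big|(2\pi t)^{d/2}(\det\Gamma_s)^{1/2}\,p_t(z)-e^{-z^T\Gamma_s^{-1}z/(2t)}\Big|\to0.\tag{4.1}$$
In particular $p_t\le Ct^{-d/2}$ for all $t\ge1$.

### 4.1 Riesz energy and low order interactions

Under (W),
$$c\min(|\xi|^2,1)\le\operatorname{Re}\{1-\varphi(\xi)\}\le|1-\varphi(\xi)|\le C\min(|\xi|^2,1).$$
For $r\ge1/2$ the integrand in (3.1) is therefore at most $C(1+|\xi-\zeta|^{-2})$. Its limit as $r\uparrow1$ is at least $c(1+|\xi-\zeta|^{-2})$. Using Fatou's lemma for the lower bound, we obtain the following.

**Result 4.** *Under (W), $\mathcal E(\nu)<\infty$ if and only if $\iint|\xi-\zeta|^{-2}\nu(d\xi)\nu(d\zeta)<\infty$.*

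The decomposition is thus the same for all walks satisfying (W). A measure with a density on a subspace of dimension at least three is transient, as one sees by splitting it into pieces with bounded density. A set of finite two-dimensional Hausdorff measure carries no nonzero measure of finite 2-energy (Mattila, 1995, Theorem 8.7). Any measure carried by countably many such sets is therefore polar.

For example, $\sin|x|/|x|$ on $\mathbb R^3$ has its spectrum on a sphere. It is polar although the walk is transient, so its Bayes factor against a true empty model is $e^{o(n)}$.

Next consider the kernels with interactions up to order $q$,
$$k_s(x)=\sum_{a\subseteq s,\ 1\le|a|\le q}\tau_a\,e^{-|x_a|^2/2},\qquad\tau_a>0.$$
The transient part consists of the terms with $|a|\ge3$, and $\mu_{s_0}\le\mu_s$ whenever $s_0\subseteq s$. Theorem 1 gives the following.

**Corollary 1.** *Assume (W) and let $s_0\subsetneq s$. For these kernels, $BF^n_{s,s_0}\to0$ exponentially fast almost surely if $\min(q,|s|)\ge3$. Otherwise $n^{-1}\log BF^n_{s,s_0}\to0$ almost surely.*

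### 4.2 The squared exponential kernel

Give each covariate a fixed length scale, common to all models, and measure the covariate in that unit. The kernel of MB's Section 4.2 becomes
$$k_s(x)=\tau e^{-|x_s|^2/2},\qquad s\ne\emptyset,\quad\tau>0.\tag{4.2}$$
We distinguish three kinds of competing model $s\ne s_0$.

**Models with at least three covariates.** Here $k_s^{\rm tr}=k_s$, while $k_{s_0}^{\rm tr}$ is either $0$ or $k_{s_0}$. The difference is a nonzero real analytic function, so it is almost surely nonzero at $X_1$. Thus (3.5) holds.

**Models that omit a true covariate.** Both spectral measures may now be polar. We use a conditional randomization argument, in the spirit of Candès, Fan, Janson and Lv (2018). Under the true model,
$$E[\cos(y_t-y_{t-1})\mid x]=g(X_t),\qquad g(X)=\exp\{k_{s_0}(X)-\tau-1\}.$$
Let $\psi(X_t)=g(X_t)-E[g(X_t)\mid X_{t,s}]$ and $a=E\psi(X_1)^2$. As a function of a coordinate in $s_0\setminus s$, $g$ takes each value at most twice. Since $X_1$ has a density, $a>0$. Define
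$$T_n=\sum_{t=2}^n\psi(X_t)\cos(y_t-y_{t-1}).$$

Under $\mathcal M_{s_0}$ the summands are stationary, so $T_n/n$ converges almost surely. To identify the limit, note that $E[T_n\mid x]/n\to a$. The conditional covariance of two cosines at times with $|t-u|\ge2$ is at most $C\max k_{s_0}(x_{t'}-x_{u'})$ in absolute value, the maximum being over $t'\in\{t-1,t\}$ and $u'\in\{u-1,u\}$. By (4.1) its expectation tends to zero as $|t-u|\to\infty$. Hence the limit is $a$.

Under $\mathcal M_s$, given $y$ and $(x_{t,s})_t$, the summands are independent, centred and bounded by one. The Bayes factor is the likelihood ratio of the two joint laws of $(x,y)$. Hoeffding's inequality therefore gives
$$E_{s_0}\big[BF^n_{s,s_0}1\{T_n\ge an/2\}\big]=P_s(T_n\ge an/2)\le e^{-a^2n/8}.$$
By Borel–Cantelli, $\limsup_nn^{-1}\log BF^n_{s,s_0}\le-a^2/8$ almost surely.

**Overfitted models with one or two covariates.** Let $s_0\subsetneq s$, $d=|s|\le2$ and $z_t=x_{t,s}$. We use the following notation.

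| | $G$ | $V_n$ | $c_d$ |
|---|---|---|---|
| $d=1$ | $\sqrt n$ | $\max_{1\le t\le n}z_t-\min_{1\le t\le n}z_t$ | $2\sqrt2/(3\pi)$ |
| $d=2$ | $\log n$ | $2\pi\sqrt{\det\Gamma_s}\;n/\log n$ | $1/(4\pi)$ |

Here $V_n$ represents the volume explored by the walk, $G$ is the order of the number of visits per unit volume, and $c_d=(2\pi)^{-d}\int(1-|\xi|^2/2)_+\,d\xi$. By Donsker's theorem when $d=1$, $V_nG/n$ is bounded away from $0$ and $\infty$ in probability. Put
$$\Lambda=\log G,\qquad\ell_n=c_dV_n\Lambda^{1+d/2},\qquad S=\{z:\min_{1\le t\le n}|z-z_t|\le\Lambda\}.$$
Lemmas 1 and 2 of the Appendix show that
$$E|S|=O(n/G),\qquad L_n(\mu_s)=\{1+o_P(1)\}\ell_n,\qquad\operatorname{tr}\{K_s(I+K_s)^{-1}\}=o_P(\ell_n).\tag{4.3}$$

Let $\phi(z)=\pi^{-d/2}e^{-|z|^2}$, and define $\Phi:L^2(\mathbb R^d)\to\mathbb C^n$ by $(\Phi q)_t=(\phi*q)(z_t)$. Then $K_s=\kappa\Phi\Phi^*$ with $\kappa=\tau(2\pi)^{d/2}$. The ridge regression identity reads
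$$w^*(I+K_s)^{-1}w=\min_q\big\{|w-\Phi q|^2+\kappa^{-1}\|q\|^2\big\}.\tag{4.4}$$

**Result 5.** *Let $s_0\subsetneq s$ with $|s|\le2$, and let $f$ be drawn from the prior of $\mathcal M_{s_0}$. Allow the error vector $\epsilon$ to be any centred vector, independent of $(x,f)$, whose covariance matrix has norm bounded in $n$. Then $L_n(\mu_{s_0})$, $Q_s-|\epsilon|^2$ and $Q_{s_0}-|\epsilon|^2$ are all $o_P(\ell_n)$.*

*Proof.* If $s_0=\emptyset$ then $L_n(\mu_{s_0})=0$. Otherwise $d=2$ and $|s_0|=1$, and (4.3) applied to $s_0$ gives $L_n(\mu_{s_0})=O_P(\sqrt n\log^{3/2}n)=o_P(\ell_n)$.

We claim that
$$\operatorname{tr}\{(I+K_s)^{-1}K_{s_0}\}=o_P(\ell_n).\tag{4.5}$$
Only the case $d=2$, $|s_0|=1$ needs proof. Write $K_{s_0}=\int w_\xi w_\xi^*\,\mu_{s_0}(d\xi)$, where $w_\xi=(e^{i\xi^Tz_t})_t$. Here $\mu_{s_0}$ is $\tau$ times the standard normal law on a coordinate axis. In (4.4) take $q(z)=e^{|\xi|^2/4}e^{i\xi^Tz}1_S(z)$. Without the indicator we would have $\Phi q=w_\xi$. Since $\int_{|z|>\Lambda}\phi=e^{-\Lambda^2}$,
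$$w_\xi^*(I+K_s)^{-1}w_\xi\le\min\big\{n,\ e^{|\xi|^2/2}\big(ne^{-2\Lambda^2}+|S|/\kappa\big)\big\}.$$
The expected trace is thus at most $C\int_{\mathbb R}\min(ne^{-\xi^2/2},n/G)\,d\xi=O(n\sqrt\Lambda/G)$. This proves (4.5).

Let $A$ be either $(I+K_s)^{-1}$ or $(I+K_{s_0})^{-1}$, and let $\mathbf f$ be the vector of signal values. Then
$$y^TAy-|\epsilon|^2=\mathbf f^TA\mathbf f+2\mathbf f^TA\epsilon-\epsilon^T(I-A)\epsilon.$$
Since $A^2\preceq A$, the conditional mean of its absolute value given $x$ is at most
$$\operatorname{tr}(AK_{s_0})+C\sqrt{\operatorname{tr}(AK_{s_0})}+C\operatorname{tr}(I-A).$$
This is $o_P(\ell_n)$ by (2.1), (4.3) and (4.5). ∎

By (2.2), $\log BF^n_{s,s_0}=-\{1+o_P(1)\}\ell_n/2$. Together with Donsker's theorem, the three cases establish the following.

**Theorem 2.** *Assume (W) and (4.2), and let $s\ne s_0$.*

*(a) If $|s|\ge3$ or $s\not\supseteq s_0$, then $\limsup_nn^{-1}\log BF^n_{s,s_0}<0$ almost surely.*

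*(b) If $s\supsetneq s_0$ and $|s|=2$, then*
$$\frac{\log n}{n(\log\log n)^2}\,\log BF^n_{s,s_0}\ \xrightarrow{P}\ -\frac14\sqrt{\det\Gamma_s}.$$

*(c) If $s\supsetneq s_0$ and $|s|=1$, then*
$$\frac{\log BF^n_{s,s_0}}{\sqrt n\,(\log n)^{3/2}}\ \xrightarrow{d}\ -\frac{\sqrt{\Gamma_s}}{6\pi}\,\mathcal R,$$
*where $\mathcal R$ is the length of the range of standard Brownian motion on $[0,1]$.*

## 5. Unknown error variance and neglected serial correlation

We now adopt the conjugate specification of MB's Section 5 with the kernel (4.2). Thus $y\mid\sigma^2\sim N(0,\sigma^2(I+K_s))$ under $\mathcal M_s$, and $\sigma^2$ is inverse gamma with parameters $\alpha,\beta>0$. Integrating out $\sigma^2$ gives
$$\log BF^n_{s,s_0}=\frac{L_n(\mu_{s_0})-L_n(\mu_s)}2-\Big(\frac n2+\alpha\Big)\log\frac{Q_s+2\beta}{Q_{s_0}+2\beta}.\tag{5.1}$$

Suppose that the true errors satisfy $\epsilon_t=\rho\epsilon_{t-1}+\eta_t$, where the $\eta_t$ are i.i.d. $N(0,1)$ and independent of $(x,f)$. They are stationary if $|\rho|<1$, and start from $\epsilon_0=0$ if $\rho=1$. The Bayes factor (5.1) ignores this dependence. This is the setting of spurious regression (Granger and Newbold, 1974; Phillips, 1986), which Phillips (2009) studied for kernel smoothing on one integrated covariate.

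**Theorem 3.** *Assume (W), and let the Bayes factor be (5.1).*

*(a) If $|\rho|<1$, parts (b) and (c) of Theorem 2 hold unchanged, for every $\tau>0$.*

*(b) If $0<\rho<1$, $s_0=\emptyset$ and $|s|\ge3$, there is $\tau_0>0$ such that, for $0<\tau<\tau_0$,*
$$\liminf_nn^{-1}\log BF^n_{s,\emptyset}>0\qquad\text{almost surely.}$$

*(c) If $\rho=1$, $s_0=\emptyset$ and $|s|=2$, then*
$$\log BF^n_{s,\emptyset}=\tfrac12\,n\log\log n+O_P(n).$$
*If instead $|s|\ge3$, then $\log BF^n_{s,\emptyset}=O_P(n)$.*

*Proof.* (a) The error covariance has norm at most $(1-|\rho|)^{-2}$, so Result 5 applies. Also $|\epsilon|^2/n\to\gamma:=(1-\rho^2)^{-1}$ and $\ell_n=o_P(n)$. The last term of (5.1) is therefore $o_P(\ell_n)$.

(b) Here $y=\epsilon$. Put $J=K_s/\tau-I$ and $\theta=\tau/(1+\tau)$, so that $I+K_s=(1+\tau)(I+\theta J)$. We have
$$(I+\theta J)^{-1}=I-\theta J+\theta^2J(I+\theta J)^{-1}J,\qquad(I+\theta J)^{-1}\preceq(1+\tau)I.$$
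Hence
$$(1+\tau)Q_s\le|y|^2-\theta\,y^TJy+\theta\tau|Jy|^2.\tag{5.2}$$

Extend $z_t=x_{t,s}$ and $y_t$ to $t\in\mathbb Z$, and let $W=\sum_{t\ne0}e^{-|z_t|^2/2}$. By (4.1), $\sum_{t\ge0}Ee^{-|z+z_t|^2/2}$ is bounded in $z$. The Markov property then gives $EW^2<\infty$.

The variables $Y_t=\sum_{u\ne t}e^{-|z_u-z_t|^2/2}|y_u|$ form a stationary ergodic sequence. They satisfy $|(Jy)_t|\le Y_t$ and $EY_0^2\le\gamma EW^2$. Hence $\limsup_n|Jy|^2/n\le\gamma EW^2$.

Apply the ergodic theorem to each fixed lag in $y^TJy$. The lags beyond $m$ are dominated by a stationary sequence whose mean tends to zero as $m\to\infty$. This gives
$$y^TJy/n\to\gamma a,\qquad a=2\sum_{t\ge1}\rho^tEe^{-|z_t|^2/2}>0.$$
For $\tau<\tau_0:=a/EW^2$, (5.2) yields $\limsup_n(1+\tau)Q_s/|y|^2<1$. Since $L_n(\mu_s)\le n\log(1+\tau)$, the claim follows from (5.1).

(c) Now $|y|^2/n^2$ converges in law to a positive variable. Also $Ey_ty_u\le n$, and $K_s$ has nonnegative entries. By Cauchy–Schwarz and (4.1),
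$$\frac{|y|^4}{y^T(I+K_s)y}\le Q_s\le|y|^2,\qquad E\,y^T(I+K_s)y\le Cn^2\sum_{t=1}^nt^{-d/2}.$$
As $L_n(\mu_s)=O(n)$, this settles $d\ge3$. For $d=2$ it gives $|y|^2/Q_s=O_P(\log n)$. It remains to show that $EQ_s=O(n^2/\log n)$ when $d=2$.

For $z\in S$, let $\sigma(z)$ be the first $t\ge1$ with $|z_t-z|\le\Lambda$. In (4.4) take $q(z)=y_{\sigma(z)}$ on $S$, and $q=0$ elsewhere. Then $E\|q\|^2\le nE|S|=O(n^2/\log n)$.

Let $t^*$ be the first $u\ge1$ with $|z_u-z_t|\le2\Lambda$. If $|z-z_t|\le\Lambda$, then $t^*\le\sigma(z)\le t$. Jensen's inequality therefore gives
$$E\big[\{y_t-(\Phi q)_t\}^2\,\big|\,x\big]\le t-t^*+ne^{-\Lambda^2}.$$
By time reversal, $P(t-t^*\ge m)$ is at most the probability that $|z_u|\le2\Lambda$ for some $u\in[m,n]$. The strong Markov property and (4.1) bound this probability by
$$\frac{\sum_{u=m}^{2n}P(|z_u|\le4\Lambda)}{\sum_{u=0}^nP(|z_u|\le2\Lambda)}\le C\,\frac{1+\log(2n/m)}{\log n}.$$
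Summing over $m\le n$ gives $E(t-t^*)\le Cn/\log n$. Summing over $t$ completes the proof. ∎

**Remark 4.** The mechanism in (c) is that a planar walk visits a typical neighbourhood about $\log n$ times, and these visits usually fall within one relatively short stretch of time. A slowly moving response is then nearly a function of the current position, and each return appears to confirm that function.

## 6. Summary and further questions

With random walk covariates, exponential discrimination between two stationary Gaussian process models is decided by the transient parts of their spectral measures. Under (W), the dividing line is Riesz 2-energy. For the squared exponential kernel this places the transition between two and three covariates. The same transition separates the Bayes factors that withstand stationary AR(1) errors at every amplitude $\tau$ from those that do not.

We have kept $p$ and the kernel hyperparameters fixed, and have taken the covariates to be independent of the errors. The exact rates in Theorem 2 hold in probability or in law, and we have not proved almost sure versions. Finally, when (3.5) fails and $\mu_{s_0}$ is not dominated by a multiple of $\mu_s$, the Bayes factor can be exponentially small even though the error probability is not. Two distinct single-covariate models in Theorem 2(a) give an example. We do not have a spectral characterization of this situation for general kernels.

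## Appendix

We use the notation of Section 4.2, with $d\le2$ and $\Gamma=\Gamma_s$. Fix $\varepsilon\in(0,1)$. Let $F\subseteq S$ be the set of points that have at least $G^{1-\varepsilon}$ of $z_1,\dots,z_n$ within distance $1/\Lambda$.

The first lemma adapts the moment method of Darling and Kac (1957) and the range estimates of Dvoretzky and Erdős (1951) to radii that depend on $n$.

**Lemma 1.** *We have $E|S|=O(n/G)$, and both $|S|/V_n$ and $|F|/V_n$ tend to one in probability.*

*Proof.* Let $(r,j)$ be either $(\Lambda,1)$ or $(1/\Lambda,G^{1-\varepsilon})$. Let $W_m$ be the volume of the set of points having at least $j$ of $z_1,\dots,z_m$ within distance $r$. For fixed $\lambda>0$, let $T$ be an independent time with $P(T\ge t)=e^{-\lambda t/n}$ for $t=0,1,\dots$.

By (4.1), uniformly for $|z|\le2\Lambda$,
$$\sum_{t\ge1}e^{-\lambda t/n}p_t(z)\sim\gamma_n:=\begin{cases}\sqrt{n/(2\lambda\Gamma)},&d=1,\\ \log n/(2\pi\sqrt{\det\Gamma}),&d=2.\end{cases}$$
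Indeed, the terms with $t\le\Lambda^3$ contribute $o(G)$, and $|z|/\sqrt t\to0$ for the others.

Let $A$ be a ball of radius $r$ and put $M=|A|\gamma_n$. Then $M\to\infty$ and $j/M\to0$. Start the killed walk anywhere in $A$, and let $Y$ count its later visits to $A$. The Markov property gives $E\binom Yk\sim M^k$ for each $k$, uniformly in the starting point. Thus $Y/M$ converges in law to a standard exponential variable, and $P(Y\ge j)\to1$ uniformly.

Now start the walk at $0$, and let $N(z)$ count its visits to the ball of radius $r$ about $z$ at times $1,\dots,T$. Conditioning on the first visit gives, uniformly in $z$,
$$P\{N(z)\ge j\}=\{1+o(1)\}P\{N(z)\ge1\}=\{1+o(1)\}EN(z)/M.$$
Since $\int EN(z)\,dz=|A|\,ET$, we obtain $EW_T\sim n/(\lambda\gamma_n)$.

The quantity $EW_T$ is the Laplace–Stieltjes transform at $\lambda$ of the nondecreasing function $u\mapsto EW_{\lfloor nu\rfloor}$. The continuity theorem for Laplace transforms (Feller, 1971, Section XIII.1) gives, for each $u>0$,
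$$EW_{\lfloor nu\rfloor}\sim\sqrt{8\Gamma nu/\pi}\quad(d=1),\qquad EW_{\lfloor nu\rfloor}\sim uV_n\quad(d=2).\tag{A.1}$$
This holds for both choices of $(r,j)$. Hence $E|S|=O(n/G)$ and $E|S\setminus F|=o(n/G)$. It remains to treat $|S|/V_n$.

For $d=1$ we have $|S|\le V_n+2\Lambda$. Donsker's theorem and Doob's inequality give $EV_n\sim\sqrt{8\Gamma n/\pi}$. The nonnegative variable $V_n+2\Lambda-|S|$ thus has mean $o(\sqrt n)$, which suffices.

For $d=2$, cover $\{1,\dots,n\}$ by $k$ consecutive blocks of length $m=\lceil n/k\rceil$. Let $S_i$ be the $\Lambda$-neighbourhood of the path in block $i$. The volumes $|S_i|$ are i.i.d., and by (A.1) the nonnegative variable $\sum_i|S_i|-|S|$ has mean $o(V_n)$.

Write $|S_1|^2$ as an integral over pairs of points, and apply the strong Markov property when the first point of the pair is covered. This gives $E|S_1|^2\le2(E|S_1|)^2$. Therefore $\operatorname{Var}(\sum_i|S_i|)\le\{1+o(1)\}V_n^2/k$. Letting $k\to\infty$ completes the proof. ∎

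In the second lemma, the upper bound uses the coherent state inequality of Berezin (1972) and Lieb (1973). The lower bound uses the eigenvalue counting method of Landau (1967).

**Lemma 2.** *For every $\tau>0$, $L_n(\mu_s)/\ell_n\to1$ in probability, and $\operatorname{tr}\{K_s(I+K_s)^{-1}\}=o_P(\ell_n)$.*

*Proof.* The operator $Z=\kappa\Phi^*\Phi$ on $L^2(\mathbb R^d)$ has the same nonzero eigenvalues as $K_s$.

*Upper bound.* Let $\chi_{z,\xi}$ be the unit vector proportional to the function $w\mapsto e^{i\xi^Tw-\varepsilon|w-z|^2}$. By Plancherel's theorem, $(2\pi)^{-d}\iint\chi_{z,\xi}\chi_{z,\xi}^*\,dz\,d\xi=I$. A Gaussian integral gives
$$\chi_{z,\xi}^*Z\chi_{z,\xi}=H(z)\,e^{-|\xi|^2/(2+2\varepsilon)},\qquad H(z)=C\sum_{t=1}^ne^{-2\varepsilon|z-z_t|^2/(1+\varepsilon)}.$$
Jensen's inequality for the spectral measure of $Z$ in each $\chi_{z,\xi}$ yields
$$L_n(\mu_s)\le(2\pi)^{-d}\iint\log\big\{1+H(z)e^{-|\xi|^2/(2+2\varepsilon)}\big\}\,dz\,d\xi.$$
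The region $z\notin S$ contributes at most $C\int_{S^c}H\le Cne^{-c\Lambda^2}=o(n/G)$. Since $\int H=Cn$, concavity bounds the contribution of $S$ by
$$\frac{|S|}{(2\pi)^d}\int\log\Big\{1+\frac{Cn}{|S|}e^{-|\xi|^2/(2+2\varepsilon)}\Big\}\,d\xi.$$
By Lemma 1, $\log(n/|S|)=\Lambda+O_P(1)$. Rescaling $\xi$ by $\sqrt\Lambda$ shows that the last display equals $\{(1+\varepsilon)^{d/2}+o_P(1)\}\ell_n$. Now let $\varepsilon\downarrow0$.

*Lower bound.* Fix $u\in(0,1-\varepsilon)$, and put $b=\sqrt{2u\Lambda}$ and $\omega(b)=(2\pi)^{-d}|\{\xi:|\xi|\le b\}|$. Let $\Pi$ be the projection onto functions with Fourier transform supported in $\{|\xi|\le b\}$. Its convolution kernel $\varpi$ satisfies $\varpi(0)=\int\varpi^2=\omega(b)$. The operator $T=\Pi1_F\Pi$ has eigenvalues in $[0,1]$, and
$$\operatorname{tr}T=|F|\,\omega(b),\qquad\operatorname{tr}T-\operatorname{tr}T^2=\int_F\int_{F^c}\varpi(z-z')^2\,dz'\,dz.$$
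In the double integral, $z'\in S\setminus F$ contributes at most $|S\setminus F|\,\omega(b)$. The points $z'\notin S$ are at distance at least $\Lambda-1/\Lambda$ from $F$. Since $b\Lambda\to\infty$, they contribute $o(|F|\omega(b))$.

The number of eigenvalues of $T$ in $[1/2,1]$ is at least $2\operatorname{tr}T^2-\operatorname{tr}T$. By Lemma 1 there is thus a subspace of the range of $\Pi$, of dimension at least $\{1-o_P(1)\}V_n\omega(b)$, on which $\int_F|g|^2\ge\|g\|^2/2$.

For $g$ in this subspace, let $\operatorname{osc}(z)=\sup_{|w|\le1/\Lambda}|g(z+w)-g(z)|$. Every partial derivative of $g$ of order $k$ has $L^2$ norm at most $b^k\|g\|$. Taylor expansion therefore gives
$$\|\operatorname{osc}\|\le(e^{db/\Lambda}-1)\|g\|=o(1)\|g\|.$$
For $z\in F$, averaging over the nearby sample points gives
$$|g(z)|^2\le2G^{\varepsilon-1}\sum_t|g(z_t)|^2\,1\{|z_t-z|\le1/\Lambda\}+2\operatorname{osc}(z)^2.$$
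Integrate over $F$. The volume of a ball of radius $1/\Lambda$ tends to zero, so for large $n$ we get $\sum_t|g(z_t)|^2\ge G^{1-\varepsilon}\|g\|^2$.

Moreover $g=\phi*q$, where $q$ depends linearly on $g$ and $\|q\|^2\le e^{b^2/2}\|g\|^2=G^u\|g\|^2$. Hence $q^*Zq\ge\kappa G^{1-\varepsilon-u}\|q\|^2$. By the min-max principle, $K_s$ has at least
$$\{1-o_P(1)\}\,V_n\Lambda^{d/2}\,\omega(\sqrt{2u})$$
eigenvalues of size at least $\kappa G^{1-\varepsilon-u}$. Apply this on a finite grid of values of $u$, refine the grid, and let $\varepsilon\downarrow0$. This gives
$$L_n(\mu_s)\ge\{1-o_P(1)\}\,V_n\Lambda^{1+d/2}\int_0^1\omega(\sqrt{2u})\,du=\{1-o_P(1)\}\ell_n.$$

*The trace.* By concavity of the logarithm,
$$\operatorname{tr}\{K_s(I+K_s)^{-1}\}\le2\{L_n(\mu_s)-L_n(\mu_s/2)\}.$$
The right side is $o_P(\ell_n)$, because $\ell_n$ does not depend on $\tau$. ∎
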